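\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rad}[1]{#1^\Delta}
\newcommand{\st}{\ \ \mbox{subject to}\ \ }
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\bal}{bal}
\DeclareMathOperator{\spn}{span}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Jumps and growth order of the worst-case optimal value in linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $F(\alpha)$ be the worst optimal value of a linear program whose data are inflated to intervals, with radii $\alpha$ times a given pattern. Hlad\'{\i}k proposed the derivative of $F$ at zero as a sensitivity measure, studied it under regularity assumptions, and proved it NP-hard to compute. We drop the assumptions and ask when the derivative is infinite, and at how many radii this can happen.

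Unless $F$ becomes infinite at once, $F(\alpha)=f^++\Theta(\alpha^k)$ as $\alpha\to0^+$, where $k$ is a positive integer or the second term is absent. We compute the limit $f^+$, the exponent $k$ and a perturbation attaining both in polynomial time. Only the leading constant is hard. In particular, one can decide in polynomial time whether the optimal value is continuous with respect to any prescribed set of coefficients.

With $m$ equations and $n$ variables, the right derivative of $F$ is infinite at no more than $\min\{m,\lfloor n/2\rfloor+1\}$ radii. The bound is sharp, and it holds although $F$ can have exponentially many discontinuities.
\end{abstract}

\section{Introduction}

The behavior of a linear programming (LP) problem under perturbation of all its data is well understood. By Robinson~\cite{Rob1977}, the problem stays solvable under all small perturbations if and only if its primal and dual constraints are regular. The optimal value then has directional derivatives given by the minimax formula of Mills and Williams \cite{Mil1956,Wil1963}. Further conditions for continuity appear in \cite{Mar1975,Wet1985}. The distance to a loss of regularity defines Renegar's condition number~\cite{Ren1994}, which has structured variants \cite{Lew2004,Pen2003}.

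Practical problems are often irregular; Ord\'o\~nez and Freund~\cite{OrdFre2003} found 71\% of the Netlib problems to be ill-posed before preprocessing. On the other hand, zeros and other structural coefficients are exact, and when only some coefficients vary, regularity is no longer necessary for stability. Perturbations along one fixed direction can be treated by asymptotic linear programming \cite{FilAlt2002,Jer1973}; see \cite{BovCar2026} for the complexity of optimizing over such a parameter. Independent perturbations, however, have exponentially many extreme directions.

Hlad\'{\i}k~\cite{Hla2023} measures the effect of independent perturbations by a derivative $d_w$ of the worst-case optimal value. He treats degenerate problems under regularity assumptions and proves that computing $d_w$ is NP-hard. His Table~2 suggests looking beyond these assumptions. A relative perturbation of size $5\cdot10^{-5}$ moves the optimal value of the problem BANDM from $-158.6$ to $-78.44$. The two reported derivatives, read as relative sensitivities, account for a change below $0.4$.

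This paper asks when $d_w$ is infinite, whether this can be recognized efficiently, and how many times it can recur as the intervals grow. To our knowledge, these questions have not been studied. Our tool is a variant of the facial reduction of Borwein and Wolkowicz~\cite{BorWol1981}; see \cite{ImWol2022} for LP and \cite{SekWak2021} for perturbed semidefinite programs. Ordinary facial reduction of an LP problem ends after one step. Our variant takes the perturbation pattern into account and can need many steps, and their number gives the exact growth order of the worst-case value. The idea of reading an exponent from a number of reduction steps comes from Sturm's error bounds for linear matrix inequalities~\cite{Stu2000}.

Except in Section~\ref{ssOther}, we work with the problem
\begin{align}\label{lp}
f(A,b,c)=\min\ c^Tx \st Ax=b,\ x\geq0,
\end{align}
where $A\in\R^{m\times n}$. Infeasible problems have value $\infty$ and unbounded ones $-\infty$. \emph{Our only standing assumption is that the nominal value $f^0=f(A,b,c)$ is finite.} In statements on complexity, the data are rational.

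We write $G_j$ for the $j$th column of a matrix $G$, $e_i$ for the $i$th unit vector, $e$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. The support of $z$ is $\supp z$, and $z(S)=\sum_{j\in S}z_j$. Absolute values and signs are taken entrywise, with $\sgn(0)=0$.

\paragraph{Interval data.}
Fix perturbation patterns $\Rad{A},\Rad{b},\Rad{c}\geq0$. A \emph{realization of radius} $\alpha\geq0$ is a triple $(A',b',c')$ with
$$
|A'-A|\leq\alpha\Rad{A},\quad |b'-b|\leq\alpha\Rad{b},\quad |c'-c|\leq\alpha\Rad{c}.
$$
Relative perturbations correspond to the patterns $|A|$, $|b|$, $|c|$.

\paragraph{Interval linear programming.}
Let $F(\alpha)$ be the supremum of $f$ over the realizations of radius $\alpha$. It is nondecreasing, $F(0)=f^0$, and the derivative of \cite{Hla2023} is
$$
d_w=\lim_{\alpha\to0^+}\frac{F(\alpha)-f^0}{\alpha}.
$$
For $s\in\{-1,0,1\}^m$ put
$$
f_s(\alpha)=f\big(A-\alpha\diag(s)\Rad{A},\ b+\alpha\diag(s)\Rad{b},\ c+\alpha\Rad{c}\big).
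$$
Rohn's formula \cite[Chap.~3]{Fie2006} states that
\begin{align}\label{rohn}
F(\alpha)=\max_{s\in\{\pm1\}^m}f_s(\alpha).
\end{align}
It needs no regularity: a dual feasible point or a Farkas certificate $y$ of any realization remains one, with no smaller objective value, for the realization given by an $s$ with $\diag(s)y=|y|$. For a given $\alpha>0$, even deciding whether $F(\alpha)<\infty$ is co-NP-hard \cite[Chap.~2]{Fie2006}.

\paragraph{Structure of the paper.}
Section~\ref{sMain} describes the reduction and determines the limit and the growth order of $F$ at zero (Proposition~\ref{propMain}). Section~\ref{ssFormula} gives a formula for $d_w$ whenever it is finite. Section~\ref{ssRadii} bounds the number of radii with an infinite derivative (Proposition~\ref{propCount}). Section~\ref{ssCompl} deals with complexity, and Section~\ref{ssOther} with other LP forms and dependent coefficients. The examples in Section~\ref{sEx} show that the bounds are sharp.

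\section{Worst-case optimal value without regularity}\label{sMain}

We begin with a standard observation from asymptotic linear programming~\cite{Jer1973}. It shows that $d_w$ exists in $[0,\infty]$, and that only a jump can make it infinite.

\begin{lemma}\label{lmRat}
Let $F(\beta)<\infty$. The right derivative of $F$ at $\beta$ exists in $[0,\infty]$, and it is finite if and only if $F$ is right continuous at $\beta$.
\end{lemma}

\begin{proof}
For the realization defining $f_s(\alpha)$, the minors of $\left(\begin{smallmatrix}A'&b'\\c'^T&0\end{smallmatrix}\right)$ are polynomials in $\alpha$, so their signs are constant on some interval $(\beta,\beta+\varepsilon)$. These signs determine a maximal independent set of rows of $A'$, feasibility, boundedness and the optimal bases. Hence $f_s$ is rational or identically $\pm\infty$ there. By \eqref{rohn}, $F$ is rational or identically $\infty$ on a smaller such interval. A rational function with a finite limit at $\beta$ extends differentiably to $\beta$.
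\end{proof}

\paragraph{The reduction.}
We use the following construction twice, so we describe it for any matrix $G$ with $p$ rows and any pattern $D\geq0$ of the same size. For a set $S$ of column indices, put
$$
V(S)=\spn\{G_j;\ j\in S\},\qquad
W(S)=\spn\{e_i;\ D_{ij}>0\mbox{ for some }j\in S\}.
$$
Thus $W(S)$ contains all perturbations of the columns in $S$. Call $S$ \emph{balanced} if $Gz=0$ for some $z\geq0$ with $\supp z=S$. Call it \emph{closed} if it is balanced and $W(S)\subseteq V(S)$. Unions of balanced sets are balanced, so every set $T$ has a largest balanced subset $\bal(T)$, possibly empty. The \emph{chain} started at $T_0$ is
\begin{align}\label{chain}
S_r=\bal(T_r),\qquad T_{r+1}=\{j\in S_r;\ W(\{j\})\subseteq V(S_r)\},\qquad r=0,1,\dots
\end{align}
It satisfies $T_0\supseteq S_0\supseteq T_1\supseteq S_1\supseteq\cdots$ and
\begin{align}\label{WV}
W(S_{r+1})\subseteq V(S_r).
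\end{align}

\begin{lemma}\label{lmChain}
The set $S_p$ is the largest closed subset of $T_0$, and $S_r=S_p$ for all $r\geq p$.
\end{lemma}

\begin{proof}
Once $S_r$ is closed, the chain is constant. If $S_0$ is not closed, then $\dim V(S_0)<p$. If $S_{r+1}$ is not closed, then $\dim V(S_{r+1})<\dim V(S_r)$ by \eqref{WV}. Hence $S_p$ is closed. A closed set $S\subseteq T_r$ lies in $S_r$ and satisfies $W(S)\subseteq V(S)\subseteq V(S_r)$, so it lies in $T_{r+1}$.
\end{proof}

The next lemma says that a balanced set can cancel a residual, at the price of a new residual that is smaller by a factor of order $\alpha$.

\begin{lemma}\label{lmRepair}
Let $S$ be balanced. There is $C>0$ such that the following holds whenever $|G'-G|\leq\alpha D$ and $\rho\in V(S)$.
\begin{enumerate}[(1)]
\item
There is $u\geq0$ with $\supp u\subseteq S$ and $\|u\|\leq C\|\rho\|$ such that $\rho+G'u\in W(S)$ and $\|\rho+G'u\|\leq C\alpha\|\rho\|$.
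\item
If $S$ is closed and $C\alpha\leq\frac12$, there is $u\geq0$ with $\supp u\subseteq S$ and $\|u\|\leq 2C\|\rho\|$ such that $\rho+G'u=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $z\geq0$ with support $S$ such that $Gz=0$ and $z_j\geq1$ on $S$. Fix also a linear map $L$ from $V(S)$ to the vectors supported in $S$ such that $GL\rho=-\rho$. Then $u=L\rho+\|L\rho\|z$ is nonnegative and $\rho+G'u=(G'-G)u$, which gives (1). If $S$ is closed, the new residual lies in $V(S)$ again. Repeating the step and summing the geometric series gives (2).
\end{proof}

In the opposite direction, a single sign vector works against all steps of the chain at once.

\begin{lemma}\label{lmBound}
Let $I=\{i;\ e_i\notin V(S_p)\}$. There are $s\in\{-1,0,1\}^p$ with support $I$ and $C>0$ with the following property. Let $0<\alpha\leq1$, and let $G'$ agree with $G-\alpha\diag(s)D$ in the rows indexed by $I$. Then every $z\geq0$ with $\supp z\subseteq T_0$ satisfies
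\begin{align}\label{errBound}
z(T_0\setminus S_r)\leq C\alpha^{-r}\|G'z\|,\qquad r=0,\dots,p.
\end{align}
\end{lemma}

\begin{proof}
Tucker's theorem~\cite{Tuc1956} says that for every matrix $M$ there are $v\geq0$ and $y$ with $Mv=0$, $M^Ty\leq0$ and $v-M^Ty>0$. Applied to the columns in $T_r$, it gives a vector $y^r$ with
\begin{align}\label{tucker}
G_j^Ty^r=0\quad(j\in S_r),\qquad G_j^Ty^r<0\quad(j\in T_r\setminus S_r).
\end{align}
The solutions of \eqref{tucker} form a relatively open subset of $V(S_r)^\perp$. The $i$th coordinate vanishes on this subspace if and only if $e_i\in V(S_r)$. So we can choose $y^r$ with support
$$
I_r=\{i;\ e_i\notin V(S_r)\}.
$$
Then $T_{r+1}=\{j\in S_r;\ D_j^T|y^r|=0\}$. With $I_{-1}=\emptyset$, we have $I_{-1}\subseteq I_0\subseteq\dots\subseteq I_p=I$. Define $s_i=\sgn(y^r_i)$ for $i\in I_r\setminus I_{r-1}$, and $s_i=0$ for $i\notin I$.

Let $j\in T_r$. Then $D_{ij}=0$ for all $i\in I_{r-1}$, so the signs fixed in the earlier steps do not affect this column, and
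$$
(G'_j)^Ty^r=G_j^Ty^r-\alpha D_j^T|y^r|.
$$
For some constant $\kappa>0$, this number is at most $-\kappa$ on $T_r\setminus S_r$, at most $-\kappa\alpha$ on $S_r\setminus T_{r+1}$, and zero on $T_{r+1}$. For $j\in T_0\setminus T_r$, the number $(G'_j)^Ty^r$ is bounded by a constant, because $\supp y^r\subseteq I$. Expanding $(y^r)^TG'z$, we get a constant $C'$ with
$$
z(T_r\setminus S_r)+\alpha\,z(S_r\setminus T_{r+1})\leq C'\big(\|G'z\|+z(T_0\setminus T_r)\big).
$$
Suppose that $z(T_0\setminus T_r)=O(\alpha^{-r})\|G'z\|$, which is trivial for $r=0$. The last inequality then gives both \eqref{errBound} and $z(T_0\setminus T_{r+1})=O(\alpha^{-r-1})\|G'z\|$. The claim follows by induction.
\end{proof}

\paragraph{The limit.}
The \emph{first chain} is the chain \eqref{chain} for
$$
G=(A\mid -b),\qquad D=(\Rad{A}\mid\Rad{b}),\qquad T_0=\{1,\dots,n+1\}.
$$
From now on, $G$ and $D$ denote these matrices, and $G'=(A'\mid-b')$ for a realization. We call the last set of the first chain the \emph{core} and denote it by $J$. Let $s^1$ and $I$ be the sign vector and the row set from Lemma~\ref{lmBound}. Since $J$ is closed, every $j\in J$ satisfies
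\begin{align}\label{coreProp}
D_{ij}=0\ \mbox{ for }i\in I,\qquad G'_j\in V(J)\ \mbox{ for every realization}.
\end{align}

For $S\subseteq\{1,\dots,n+1\}$ with $n+1\in S$, let $F_S(\alpha)$ be the worst-case optimal value when the variables outside $S$ are fixed at zero. If $n+1\notin S$, put $F_S\equiv\infty$. Define
$$
f^+=F_J(0).
$$
If $n+1\in J$, then $f^+$ is the value of the \emph{reduced problem}, that is, of \eqref{lp} with the variables outside $J$ deleted. This problem is feasible as $J$ is balanced, so $f^0\leq f^+<\infty$.

\begin{lemma}\label{lmCore}
We have $F(\alpha)=F_J(\alpha)$ for every $\alpha>0$.
\end{lemma}

\begin{proof}
Clearly $F\leq F_J$. Take any realization of radius $\alpha$, put $\alpha'=\min\{\alpha,1\}$, and replace each column $G'_j$ with $j\notin J$ by $G_j-\alpha'\diag(s^1)D_j$. By \eqref{coreProp}, Lemma~\ref{lmBound} applies to the new realization. With $r=m$, it shows that each feasible point $x$ has $\supp(x,1)\subseteq J$. So the new realization is infeasible if $n+1\notin J$. Otherwise its value is that of the old realization restricted to $J$.
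\end{proof}

\paragraph{The exponent.}
Let $n+1\in J$. We add the constraint $c^Tx\leq f^+$, with a slack variable of index $n+2$. The \emph{second chain} $S_0\supseteq S_1\supseteq\cdots$ is the chain \eqref{chain} for the matrix, pattern and initial set
$$
H=\begin{pmatrix}A&-b&0\\c^T&-f^+&1\end{pmatrix},\qquad
E=\begin{pmatrix}\Rad{A}&\Rad{b}&0\\(\Rad{c})^T&0&0\end{pmatrix},\qquad
T_0=J\cup\{n+2\}.
$$
Let $k$ be the first $r$ with $n+1\notin S_r$, and $k=\infty$ if there is none. An optimal solution of the reduced problem shows that $n+1\in S_0$. So $k\in\{1,\dots,m+1,\infty\}$ by Lemma~\ref{lmChain}. We use the convention $\alpha^\infty=0$.

\begin{proposition}\label{propMain}
If $n+1\notin J$, then $F(\alpha)=\infty$ for all $\alpha>0$. Otherwise there are $s\in\{-1,0,1\}^m$ and $C_1,C_2>0$ such that for all sufficiently small $\alpha>0$
$$
f^++C_1\alpha^k\ \leq\ f_s(\alpha)\ \leq\ F(\alpha)\ \leq\ f^++C_2\alpha^k.
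$$
\end{proposition}

\begin{proof}
The first claim is contained in Lemma~\ref{lmCore}, so let $n+1\in J$.

\emph{Upper bound.} Take any realization of radius $\alpha$, and let $H'$ be the corresponding matrix, so that $|H'-H|\leq\alpha E$. None of the constants below depends on the realization.

Let $k<\infty$. Fix $z^0\geq0$ with support $S_{k-1}$ such that $Hz^0=0$ and $z^0_{n+1}=1$. The residual $H'z^0=(H'-H)z^0$ has norm $O(\alpha)$ and lies in the space $W(S_{k-1})$ of the second chain. By \eqref{WV}, we can apply Lemma~\ref{lmRepair}(1) to $H$ and the sets $S_{k-2},\dots,S_0$ in turn. Adding these $k-1$ corrections to $z^0$, we get $z\geq z^0$ with $\supp z\subseteq J\cup\{n+2\}$ and $\|H'z\|=O(\alpha^k)$.

By \eqref{coreProp}, the first $m$ entries of $H'z$ form a vector in the space $V(J)$ of the first chain. Lemma~\ref{lmRepair}(2), applied to $G$ and $J$, cancels this vector by a nonnegative correction of norm $O(\alpha^k)$. We arrive at a vector $(x,t,\sigma)\geq0$ with
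\begin{align}\label{repaired}
t\geq1,\qquad A'x=tb',\qquad c'^Tx-tf^++\sigma=O(\alpha^k).
\end{align}
Hence $x/t$ is feasible for the realization, and its cost is at most $f^++O(\alpha^k)$.

If $k=\infty$, choose $z^0$ in the same way with support $S_{m+1}$. This set is closed, so Lemma~\ref{lmRepair}(2) cancels $H'z^0$ completely, and \eqref{repaired} holds with zero error.

\emph{Lower bound.} Let $0<\alpha\leq1$. If $k=\infty$, take $s=s^1$. By Lemma~\ref{lmBound} and \eqref{coreProp}, the feasible points of the realization defining $f_s(\alpha)$ are feasible for the nominal reduced problem. Thus $f_s(\alpha)\geq f^+$.

If $k<\infty$, let $s^2\in\{-1,0,1\}^{m+1}$ be the sign vector that Lemma~\ref{lmBound} gives for the second chain. Put $s_i=s^1_i$ for $i\in I$ and $s_i=s^2_i$ for the other $i\leq m$. Let $x$ be feasible for the realization defining $f_s(\alpha)$. Lemma~\ref{lmBound} for the first chain gives $\supp(x,1)\subseteq J$. Put
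$$
H'=H-\alpha\diag(s^2)E,\qquad c'=c-\alpha s^2_{m+1}\Rad{c},\qquad
z=\big(x,\,1,\,\max\{0,f^+-c'^Tx\}\big).
$$
By \eqref{coreProp}, the signs in the rows $I$ do not affect the columns in $J$. So the first $m$ entries of $H'z$ vanish, and the last one is $\max\{0,c'^Tx-f^+\}$. Since $n+1\notin S_k$, Lemma~\ref{lmBound} for the second chain yields
$$
1=z_{n+1}\leq C\alpha^{-k}\max\{0,c'^Tx-f^+\}.
$$
Therefore $(c+\alpha\Rad{c})^Tx\geq c'^Tx\geq f^++\alpha^k/C$.
\end{proof}

Thus $d_w=\infty$ if $f^+>f^0$, and $f^+-f^0$ is the size of the jump. If $f^+=f^0$, then $d_w$ is finite, and it is positive exactly when $k=1$. Finiteness can also be stated without the chains.

\begin{corollary}\label{corCrit}
We have $d_w<\infty$ if and only if \eqref{lp} has a feasible point $x$ such that
\begin{enumerate}[(1)]
\item
$\supp x$ contains the support of an optimal solution, and
\item
$e_i\in\spn\{A_j;\ x_j>0\}$ whenever $(\Rad{A}x+\Rad{b})_i>0$.
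\end{enumerate}
\end{corollary}

\begin{proof}
The closed sets containing $n+1$ are exactly the sets $\supp(x,1)$ with $x$ feasible and satisfying (2). The core is the largest closed set. Finally, $f^+=f^0$ means that the core contains $n+1$ and the support of an optimal solution.
\end{proof}

When all coefficients vary, condition (2) asks for full row rank, and we recover primal regularity. For relative perturbations, it asks only that the \emph{nonzero} rows of the submatrix with columns $\supp x$ be linearly independent.

\subsection{The value of a finite derivative}\label{ssFormula}

For regular problems, the next formula follows from the theorem of Williams~\cite{Wil1963} and \eqref{rohn}. We show that it holds whenever $d_w$ is finite, provided the optimal sets are those of the reduced problem. Both sets may be unbounded.

\begin{proposition}\label{propFormula}
Let $d_w<\infty$, and let $X$ and $Y$ be the primal and dual optimal sets of the reduced problem. Then
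$$
d_w=\max_{y\in Y}\,\min_{x\in X}\ \varphi(x,y),\qquad\mbox{where}\quad
\varphi(x,y)=|y|^T(\Rad{A}x+\Rad{b})+(\Rad{c})^Tx.
$$
\end{proposition}

\begin{proof}
Since $f^+=f^0$, Lemma~\ref{lmCore} allows us to delete the variables outside $J$.

For small $\alpha>0$, take a realization attaining $F(\alpha)$ and a dual optimal solution $y^\alpha$ of it. By \eqref{coreProp}, we may replace $y^\alpha$ by its orthogonal projection onto $V(J)$. Lemma~\ref{lmRepair}(2) gives $y^\alpha=G'u$ with $u\geq0$ and $\|u\|=O(\|y^\alpha\|)$. Since $G'^Ty^\alpha\leq(c',-f^0)$, we obtain $\|y^\alpha\|^2=u^TG'^Ty^\alpha=O(\|y^\alpha\|)$. So $y^\alpha$ is bounded, and along some sequence $\alpha\to0^+$ it tends to a point $\bar y\in Y$. For every $x\in X$,
$$
F(\alpha)=b'^Ty^\alpha\leq c'^Tx+(b'-A'x)^Ty^\alpha\leq f^0+\alpha\varphi(x,y^\alpha).
$$
Hence $d_w\leq\min_{x\in X}\varphi(x,\bar y)$.

Conversely, let $y\in Y$, $g=(\Rad{A})^T|y|+\Rad{c}$ and $P=\{j;\ A_j^Ty=c_j\}$. The set $X$ consists of the feasible points supported in $P$. By LP duality, there is $w$ with $A_j^Tw\leq g_j$ for $j\in P$ and $b^Tw=\min_{x\in X}g^Tx$. Fix $\theta\in(0,1)$ and put $y'=y+\theta\alpha w$. For small $\alpha$ we have $|y'|\geq\theta|y|$, and so
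$$
A^Ty'-\alpha(\Rad{A})^T|y'|\leq c+\alpha\Rad{c}.
$$
Indeed, the inequalities in $P$ hold by the choice of $w$, and the others are strict at $\alpha=0$. Thus $y'$ is dual feasible for the realization with $s=\sgn(y')$, and
$$
F(\alpha)\geq b^Ty'+\alpha(\Rad{b})^T|y'|\geq f^0+\theta\alpha\min_{x\in X}\varphi(x,y).
$$
Let $\alpha\to0^+$ and then $\theta\to1$.
\end{proof}

\begin{remark}
Basic solutions do not suffice in this formula, even for regular problems. Minimize $x_1+x_2$ subject to $x_1+x_2-x_3=1$, $x_1+x_2-x_4=1$, $x\geq0$, and let $\Rad{A}_{11}=\Rad{A}_{22}=1$ be the only nonzero entries of the patterns. Then $F(\alpha)=2/(2-\alpha)$ for $\alpha\leq1$, so $d_w=\frac12$. Every optimal basis gives $\varphi\in\{0,1\}$. Hence Proposition~3 of \cite{Hla2023} needs an additional hypothesis: here the basis that is optimal for small $\alpha>0$ is singular at $\alpha=0$.
\end{remark}

\subsection{Positive radii}\label{ssRadii}

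Call $\beta\geq0$ a \emph{critical radius} if $F(\beta)$ is finite and the right derivative of $F$ at $\beta$ is infinite. Zero is critical if and only if $d_w=\infty$. By \eqref{rohn}, one might expect each of the $2^m$ sign vectors to contribute critical radii of its own. This does not happen, because a variable that is forced to zero at one radius can be deleted at all larger radii.

For $S\subseteq\{1,\dots,n+1\}$, the space $U(S)=V(S)+W(S)$ contains all realizations of the columns of $G$ in $S$. Let $\beta(S)$ be the least $\alpha\geq0$ for which the system
\begin{align}\label{thresh}
G_j^Ty\leq\alpha D_j^T|y|\quad(j\in S),\qquad y\in U(S),\quad\|y\|=1
\end{align}
is solvable, and $\beta(S)=\infty$ if it never is. The least value exists by compactness.

\begin{lemma}\label{lmThresh}
Let $n+1\in S$.
\begin{enumerate}[(1)]
\item
The function $F_S$ is finite and right continuous on $[0,\beta(S))$.
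\item
If $\beta(S)<\infty$, there is $S'\subset S$ with $\dim U(S')<\dim U(S)$ such that $F_S(\alpha)=F_{S'}(\alpha)$ for all $\alpha>\beta(S)$. If moreover $\beta(S)>0$, then $|S\setminus S'|\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider only the columns in $S$. Dual solutions and Farkas certificates can be projected onto $U(S)$.

(1) For a realization of radius $\alpha<\beta(S)$, no nonzero $y\in U(S)$ satisfies $G'^Ty\leq0$, since it would give a solution of \eqref{thresh}. By the Farkas lemma the realization is feasible, and so $f^0\leq F_S(\alpha)<\infty$ by \eqref{rohn}.

Let $\alpha_l<\beta(S)$ decrease to $\alpha$. Take realizations $(G^l,c^l)$ attaining $F_S(\alpha_l)$, with dual optimal solutions $y^l\in U(S)$. Along a subsequence, the realizations converge to a realization $(G',c')$ of radius $\alpha$. We have $(G^l)^Ty^l\leq(c^l,-f^0)$. If the $y^l$ were unbounded, a limit point of $y^l/\|y^l\|$ would satisfy $G'^Ty\leq0$, which is impossible. So the $y^l$ have a limit point. It is dual feasible for $(G',c')$ and has objective value $\lim_l F_S(\alpha_l)$. Hence $F_S(\alpha)\geq\lim_l F_S(\alpha_l)$.

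(2) Let $y$ solve \eqref{thresh} for $\alpha=\beta(S)$, and put
$$
S'=\{j\in S;\ G_j^Ty=0,\ D_j^T|y|=0\}.
$$
The nonzero vector $y\in U(S)$ is orthogonal to $U(S')$, so the dimension drops. Let $\alpha>\beta(S)$. In any realization of radius $\alpha$, replace each column $j\in S\setminus S'$ by $G_j-\alpha\diag(\sgn(y))D_j$. The product of this column with $y$ is $G_j^Ty-\alpha D_j^T|y|<0$, while the columns in $S'$ are orthogonal to $y$. Hence every feasible $x$ of the new realization has $\supp(x,1)\subseteq S'$. This gives $F_S(\alpha)\geq F_{S'}(\alpha)$, and the converse inequality is trivial.

Finally, if $S\setminus S'$ has a single element, then $y$ or $-y$ solves \eqref{thresh} with $\alpha=0$, so $\beta(S)=0$.
\end{proof}

\begin{proposition}\label{propCount}
There are at most $\min\{m,\lfloor n/2\rfloor+1\}$ critical radii. The bound is attained for all $m,n\geq1$.
\end{proposition}

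\begin{proof}
Start with $K_0=\{1,\dots,n+1\}$. While $n+1\in K_r$ and $\beta_r=\beta(K_r)$ is finite, let $K_{r+1}$ be the subset given by Lemma~\ref{lmThresh}(2). Since $\dim U(K_r)$ decreases, the process stops at a set $K_\ell$ with $\ell\leq m$.

Let $\alpha\notin\{\beta_0,\dots,\beta_{\ell-1}\}$. Let $r<\ell$ be the first index with $\beta_r>\alpha$, or $r=\ell$ if there is none. All earlier thresholds are smaller than $\alpha$, so $F=F_{K_r}$ on $[\alpha,\infty)$. Either $F_{K_r}\equiv\infty$, or it is right continuous at $\alpha$ by Lemma~\ref{lmThresh}(1). In view of Lemma~\ref{lmRat}, $\alpha$ is not critical.

So every critical radius is one of $\beta_0,\dots,\beta_{\ell-1}$, which gives the bound $m$. Each step removes at least one of the $n+1$ indices, and a step with $\beta_r>0$ removes at least two. Thus the number $N$ of critical radii satisfies $2N-1\leq n+1$. Sharpness is shown in Example~\ref{exCount}.
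\end{proof}

Jumps from the left obey no such bound; see Example~\ref{exLeft}. They are absent, for instance, when the exact constraints bound all variables.

\begin{corollary}
Suppose that no realization of radius $\bar\alpha$ has a nonzero $x\geq0$ with $A'x=0$ and $c'^Tx\leq0$. Then $F$ has at most $\min\{m,\lfloor n/2\rfloor+1\}$ discontinuities in $[0,\bar\alpha]$.
\end{corollary}

\begin{proof}
It suffices to prove left continuity at $\beta\in(0,\bar\alpha]$ when the left limit $\gamma$ is finite. A realization of radius $\beta$ is a limit of realizations of smaller radii, and each of these has a feasible point of cost at most $\gamma$. These points are bounded, since otherwise a normalized limit would contradict the assumption. A limit point is feasible for the given realization and has cost at most $\gamma$.
\end{proof}

\subsection{Computational complexity}\label{ssCompl}

\begin{proposition}\label{propPoly}
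The core $J$, the limit $f^+$, the exponent $k$ and the sign vector $s$ of Proposition~\ref{propMain} are computable in polynomial time. For $J$, $f^+$ and $k$, it suffices to solve $2m+4$ LP problems and to perform Gaussian elimination.
\end{proposition}

\begin{proof}
In every optimal solution of
$$
\max\ e^Tu \st Gz=0,\ \ 0\leq u\leq z,\ \ u\leq e,\ \ z_j=0\ (j\notin T),
$$
the vector $u$ is the indicator of $\bal(T)$. The first chain needs $m+1$ such problems, the second chain $m+2$, and one more LP problem gives $f^+$. The conditions $e_i\in V(S_r)$ are rank tests. All these computations use submatrices of $H$, so the size of the numbers does not grow along the chains.

For $s$, we need the vectors $y^r$ from Lemma~\ref{lmBound}. Find a solution $y$ of \eqref{tucker} by linear programming, and a basis $v^1,v^2,\dots$ of $V(S_r)^\perp$. For $i\in I_r$, the $i$th entry of $y+\sum_l\varepsilon^lv^l$ is a nonzero polynomial in $\varepsilon$. By Cauchy's root bound, we can write down a rational $\varepsilon>0$ of polynomial size for which these entries are nonzero and \eqref{tucker} still holds.
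\end{proof}

\begin{corollary}
Given any set of entries of $A$, $b$ and $c$, one can decide in polynomial time whether $f$, as a function of these entries, is continuous at the nominal data. If it is, then $|f(A',b',c')-f^0|=O(\alpha)$ for perturbations of size $\alpha$ of these entries.
\end{corollary}

\begin{proof}
Use the corresponding zero-one patterns. The upper limit of $f$ is $f^+$. The infimum of $f$ over the realizations of radius $\alpha$ is \cite[Chap.~3]{Fie2006}
$$
\underline{F}(\alpha)=\min\ (c-\alpha\Rad{c})^Tx \st |Ax-b|\leq\alpha(\Rad{A}x+\Rad{b}),\ x\geq0.
$$
This LP problem is feasible, so by duality $-\underline{F}(\alpha)$ equals
\begin{align*}
\min\ &(-b+\alpha\Rad{b})^Tu+(b+\alpha\Rad{b})^Tv\\
\mbox{subject to}\ \ &(A+\alpha\Rad{A})^Tu+(-A+\alpha\Rad{A})^Tv\leq c-\alpha\Rad{c},\quad u,v\geq0.
\end{align*}
Regard the case $\alpha=0$ as a nominal problem, with exact slack columns and the patterns displayed. Among its realizations of radius $\alpha$, the displayed one has the smallest feasible set in $(u,v)$ and the largest objective function. Hence $-\underline{F}$ is itself a worst-case optimal value, and Propositions~\ref{propMain} and~\ref{propPoly} apply to it.
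\end{proof}

Tractability is special to the radius zero.

\begin{proposition}
It is NP-hard to decide whether the radius $1$ is critical.
\end{proposition}

\begin{proof}
The partition problem asks whether $a^Ty=0$ for some $y\in\{\pm1\}^q$, where $a\in\mathbb{Z}^q$ is given. Take the zero objective and the constraints
$$
x^1-x^2+(u-v)a=b',\quad e^Tx^1+e^Tx^2+w=q,\quad x^1,x^2,u,v,w\geq0,
$$
in which only $b'\in[-\alpha,\alpha]^q$ is uncertain. They are feasible if and only if $\min_t\|b'-ta\|_1\leq q$. By duality, the largest value of the left-hand side is $\alpha\mu$, where
$$
\mu=\max\{e^T|y|;\ -e\leq y\leq e,\ a^Ty=0\}\leq q.
$$
So $F(\alpha)=0$ if $\alpha\mu\leq q$, and $F(\alpha)=\infty$ otherwise. The radius $1$ is critical if and only if $\mu=q$, that is, if and only if a partition exists.
\end{proof}

\subsection{Other LP forms}\label{ssOther}

Inequalities are brought to the form \eqref{lp} by slack variables with exact columns. A free variable can be split into two nonnegative ones with independent coefficients, and $F$ does not change~\cite{GarHla2019}. Indeed, a dual feasible point of a split realization satisfies $(A'_j)^Ty\leq c'_j$ and $(A''_j)^Ty\geq c''_j$. It therefore satisfies the dual equation for a convex combination of the two columns. The same argument applies to Farkas certificates. So our results cover all the usual forms.

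The complexity of $d_w$ for inequality constraints is left open in \cite{Hla2023}. For regular problems it can be read off Williams' theorem, and the core removes this restriction.

\begin{corollary}
For constraints $Ax\leq b$, with or without $x\geq0$, the value $d_w\in[0,\infty]$ is computable in polynomial time.
\end{corollary}

\begin{proof}
Transform the problem to \eqref{lp} and test whether $d_w$ is finite. Suppose it is. If row $i$ has an uncertain entry in a core column, then $e_i\in V(J)$. Adding the $i$th slack column to $J$ gives a closed set, so this column already lies in $J$, and $y_i\leq0$ on $Y$. Hence $|y|$ can be replaced by $-y$ in Proposition~\ref{propFormula}. Dualizing the inner minimum gives a single LP problem.
\end{proof}

Next we allow dependent coefficients. Let the data be
$$
\begin{pmatrix}A&-b\\c^T&0\end{pmatrix}+\sum_l\pi_lM_l,\qquad|\pi_l|\leq\alpha,
$$
and let $F(\alpha)$ be the supremum of the optimal values over the parameters $\pi_l$. The ranks of the matrices $M_l$ mark the boundary of tractability.

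\begin{proposition}
If all $M_l$ have rank one, then the limit and the growth exponent of $F$ at zero are computable in polynomial time. If rank two is allowed, it is co-NP-hard to decide whether $d_w<\infty$.
\end{proposition}

\begin{proof}
Let $M_l=u^l(v^l)^T$. Introduce free variables $\xi_l,\eta_l$ with the equations $\xi_l=(v^l)^T(x,1)$ and $\eta_l=\pi_l\xi_l$, and replace $\pi_lM_l(x,1)$ by $\eta_lu^l$. Each parameter is now a single coefficient. After splitting the free variables, Propositions~\ref{propMain} and~\ref{propPoly} apply.

It is co-NP-complete to decide whether a symmetric matrix $Q$ is copositive, that is, whether $u^TQu\geq0$ for all $u\geq0$ \cite{MurKab1987}. Take the zero objective, free variables $x_{ij}$ and the constraints
$$
\sum_{i,j}\pi_{ij}x_{ij}\geq0,\qquad\sum_jx_{ij}\leq\sum_jQ_{ji}\pi_{ji}\quad\mbox{for all }i.
$$
They are feasible for $\pi=0$. Each parameter occurs in at most two rows, so its matrix has rank at most two. By the Farkas lemma, the system is infeasible if and only if there are $t\geq0$ and $u\geq0$ with $u_i=t\pi_{ij}$ for all $i,j$ and $\sum_{i,j}u_iQ_{ji}\pi_{ji}<0$. This forces $t>0$ and $u^TQu<0$. Conversely, if $u\geq0$ and $u^TQu<0$, then $\pi_{ij}=u_i/t$ makes the system infeasible for every $t>0$. So $F\equiv0$ if $Q$ is copositive, and otherwise $F(\alpha)=\infty$ for all $\alpha>0$.
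\end{proof}

\section{Examples}\label{sEx}

All variables in this section are nonnegative.

\begin{example}
A jump can escape both the optimal bases and random sampling. Consider relative perturbations of
$$
\min\ x_0\st x_0+\sum_{i=1}^qu_i=1,\quad u_i-v_i+w_i=0,\quad v_i-u_i+w'_i=0\quad(i=1,\dots,q).
$$
The matrix has full row rank, the feasible set is bounded, and $f^0=0$. The only vertex of the dual optimal set is the origin, so $\varphi=0$ at every optimal basis.

Let the entries have small, independent relative errors with a common continuous distribution. By symmetry, each pair of rows still admits $u_i>0$ with probability $\frac12$. So the optimal value remains zero with probability $1-2^{-q}$.

The first chain removes the variables $w_i,w'_i$, which vanish on the feasible set. The remaining columns span no unit vector belonging to the last $2q$ rows, so the next step removes all $u_i,v_i$. The core consists of $x_0$ and the right-hand side. Hence $f^+=1$ and $d_w=\infty$. Lemma~\ref{lmCore} gives $F(\alpha)=(1+\alpha)^2/(1-\alpha)$ for $0<\alpha<1$.
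\end{example}

\begin{example}
Consider
$$
\min\ [-\alpha,\alpha]\,x_m\st x_1\geq[-\alpha,\alpha],\quad x_{i+1}\geq[-\alpha,\alpha]\,x_i\quad(i=1,\dots,m-1).
$$
The core contains all columns. The second chain removes $x_m,\dots,x_1$ with their slack variables, one pair in each step, and then the right-hand side. So $k=m+1$, in agreement with $F(\alpha)=\alpha^{m+1}$. The bound on a finite exponent is therefore sharp.
\end{example}

\begin{example}\label{exCount}
For $q\geq1$, minimize $\sum_{i=0}^qi\,x_i$ subject to
$$
[-\alpha,\alpha]\,x_0=0,\qquad[i-\alpha,i+\alpha]\,x_i-u_i=0\quad(0<i<q),\qquad\sum_{i=0}^qx_i=[q-\alpha,q+\alpha].
$$
There are $q+1$ equations and $2q$ variables. For $i<q$, the equation belonging to $x_i$ can force it to zero if and only if $\alpha>i$. Thus $F(\alpha)=\lceil\alpha\rceil(q+\alpha)$ for $\alpha\leq q$, and $F(\alpha)=\infty$ for $\alpha>q$. The critical radii are $0,1,\dots,q$. The single equation $x=[-\alpha,\alpha]$ gives one critical radius with $m=n=1$. Adding exact zero rows and columns, we attain the bound of Proposition~\ref{propCount} for all $m$ and $n$.
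\end{example}

\begin{example}\label{exLeft}
Let $w_i=2^{i-1}$ for $i=1,\dots,q$, and consider
$$
\min\ t-\sum_{i=1}^qx_i\st a_ix_i+u_i=w_i,\quad u_i+v_i-w_it=w_i\quad(i=1,\dots,q),
$$
where only $a_i\in[1-\alpha,1+\alpha]$ are uncertain. The constraints say that $-w_it\leq a_ix_i\leq w_i$. Let $P=\{i;\ a_i<0\}$. A realization is bounded if and only if no $a_i$ vanishes and $\sum_{i\in P}w_i/|a_i|\leq1$. Its value is then $-\sum_{i\notin P}w_i/a_i$.

For $\alpha\geq1$, a set $P$ therefore occurs in a bounded realization if and only if $w(P)\leq\alpha-1$. The sums $w(P)$ run through $0,1,\dots,2^q-1$, so
$$
F(\alpha)=-\frac{2^q-\lfloor\alpha\rfloor}{1+\alpha},\qquad1\leq\alpha\leq2^q.
$$
With $m=2q$ equations, $F$ has $2^{m/2}-1$ discontinuities. All of them are jumps from the left, and none is critical.
\end{example}

\section{Conclusion}

We determined the behavior of the worst-case optimal value at small radii for every solvable LP problem and every perturbation pattern. Its limit is the value of the nominal problem with some variables deleted, and its growth exponent is the number of steps of a reduction. Both are computable in polynomial time, so the NP-hardness of $d_w$ concerns only a leading constant. As the intervals grow, the right derivative is infinite at no more than $\min\{m,\lfloor n/2\rfloor+1\}$ radii.

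We have not run the reduction on the Netlib problems. It would decide whether the change observed for BANDM reflects a jump at zero or arises at a small positive radius. It also remains open whether the growth order has a similar description for second-order cone or semidefinite programs.

\end{document}
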